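# MultiSqueeze: Tight High-Dimensional Rates for Parallel SGD on Rings and Balanced Trees, with and without Error Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter server compresses a gradient twice. Ring and tree AllReduce compress it again at every hop. We determine what this repeated compression costs and how much of the cost error compensation removes. In our model, $n$ workers sample from one distribution, each link of a reduction tree carries $b\ge1$ bits per coordinate per round toward the root, and the root broadcasts. An algorithm is *compensated* if workers may keep private state between rounds. Let $\Gamma=1+(\log_2 D)/b$ for a ring or complete $k$-ary tree of depth $D$. For smooth non-convex losses in sufficiently high dimension, the best squared gradient norm reachable with constant probability in $T$ rounds is, up to constants,

$$
\frac{\sigma\sqrt{\Gamma}}{\sqrt{nT}}+\frac1T\quad\text{without compensation},\qquad
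\frac{\sigma}{\sqrt{nT}}+\frac{(\sigma^2\Gamma/n)^{1/3}}{T^{2/3}}+\frac1T\quad\text{with it}.
$$

The lower bounds allow arbitrary encoders and query points, and the second allows unlimited memory. The matching algorithm, MultiSqueeze, needs one buffer bit per coordinate. For arbitrary trees, a combinatorial notion of depth decides whether linear speedup is possible without compensation. For aggregation with asymptotically no loss, the threshold without compensation is $(\frac12+o(1))\log_2 n$ bits per coordinate on a ring and $(\frac12+o(1))\log_2\log_2 n$ on a binary tree.

## 1 Introduction

Data-parallel training solves

$$
\min_{x\in\mathbb R^d} f(x)
$$

by averaging stochastic gradients from $n$ workers. When bandwidth is scarce, the gradients are compressed. A sum of compressed vectors is usually no longer short, so a node that adds messages must compress again.

Tang et al. (2019) studied this for a parameter server. Their algorithm, DoubleSqueeze, keeps an error buffer at both places where compression occurs. If $\epsilon_{\rm c}$ bounds the compression error, its rate is

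$$
\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon_{\rm c}^{2/3}}{T^{2/3}}+\frac1T. \tag{1}
$$

In the standard analysis of uncompensated methods, $\epsilon_{\rm c}$ enters the $T^{-1/2}$ term instead. The authors also remark that their method is not tied to a parameter server.

On a ring, however, a gradient is compressed up to $n$ times, and comparing two upper bounds does not tell us what is necessary. Must the loss grow with the number of hops, however the messages are encoded? Do buffers prevent this? Is the $T^{-2/3}$ term the true remaining cost? In the model of Section 3.1, all three answers are yes.

Our contributions are as follows. They assume a common data distribution and $b\ge1$.

- **Tight rates for both classes.** On rings and complete $k$-ary trees, in high dimension, we find the non-convex round complexity with and without compensation up to absolute constants. The compensated rate has exactly the form (1).
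- **A criterion for every tree.** In high dimension, when noise dominates, linear speedup without compensation is possible exactly when a constant fraction of the gradients can be summed with $2^{O(b)}$ merges on each path.
- **Linear speedup on every tree with compensation.** Under a mild condition on $d$, one bit per coordinate on each link and in each buffer suffices, up to an absolute constant in the rate.
- **A sharp threshold.** Without compensation, aggregation through $h$ merges with asymptotically no loss takes $(\frac12+o(1))\log_2h$ bits per coordinate.

**Notations and definitions**

- $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_2$ the spectral norm.
- $\mathcal T_v$ is the subtree rooted at node $v$, and $n_v=|\mathcal T_v|$.
- $I(\cdot\,;\cdot)$ is mutual information in nats, and $\mathcal I(\theta)$ is a Fisher information matrix.
- $c,C$ are positive absolute constants that may change between lines. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants.

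## 2 Related Work

### 2.1 Distributed Learning

Carmon et al. (2020) and Arjevani et al. (2023) proved the basic non-convex lower bounds by hiding a chain of random directions. Our hard function builds on this idea.

Huang et al. (2022) give lower bounds for worst-case compressors. Tyurin (2025) treats a parameter server with random sparsification and zero-respecting algorithms. His bounds contain a term of the same shape as our middle term, caused there by sending few coordinates. Tyurin (2026) treats general graphs. These models transmit real coordinates, so adding two messages costs no precision.

### 2.2 Compressed Communication Learning

Our quantizer is a variant of QSGD (Alistarh et al., 2017). Acharya et al. (2021) prove convex lower bounds when each gradient crosses one bit-limited channel. Barnes et al. (2020) bound Fisher information under communication constraints.

For multi-hop AllReduce, Han et al. (2026) design a practical quantizer and compare topologies heuristically. Su and El Gamal (2010) study the rate needed for lossy averaging. Yang et al. (2017) show that distortions add up along a tree in one upward sweep, and derive rate bounds that become tight as the distortion vanishes.

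A computation along a path is a streaming algorithm. Braverman et al. (2020, 2024) show that approximating the majority of $n$ random bits takes $\Omega(\log n)$ memory in one or constantly many passes. We borrow their idea of charging one message for many earlier inputs. Wu et al. (2026, Lemma B.3) show that one pass with $S$ bits retains Fisher trace $O(n(d+S)/\log n)$ from $n$ Gaussian samples. This already gives the order of our Theorem 2 for one sweep along a path. That theorem is new in covering all trees, with buffers and unrestricted feedback from the root.

### 2.3 Error-Compensated SGD

Error compensation is due to Seide et al. (2014). It was analyzed by Stich et al. (2018) and, for two passes, by Tang et al. (2019). Li et al. (2023) compress the buffer itself. These works give guarantees for particular algorithms. We know of no earlier matching bounds over all algorithms for bit-limited multi-hop optimization.

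## 3 Multi-hop Error-Compensated Algorithms

### 3.1 Communication model

The $n$ workers are the nodes of a rooted tree. A round has two steps.

- **(Compute)** Each node chooses a point and obtains one stochastic gradient there.
- **(Communicate)** Each non-root node sends at most $bd$ bits to its parent. Bits are sent one at a time, in any order fixed in advance. At any moment the root may broadcast an arbitrary message to all nodes.

A node's actions are arbitrary measurable functions of shared randomness, past broadcasts and its *private data*, meaning its own gradients and the bits it has received. After $T$ rounds the root outputs $\hat x$.

An algorithm is **uncompensated** if every non-root node erases its private data after each round. A **compensated** algorithm has no such restriction. The second class therefore contains error feedback, local accumulation and local steps.

The parameter server is a star. A directed ring is a path, because the link leaving the root can be simulated by broadcasts. Pipelined ring AllReduce is covered, since the order of transmissions is arbitrary.

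Hop count is not the right notion of depth, because relaying a message loses nothing. For a set $U$ of nodes, call $v$ a *junction* of $U$ if $U$ meets at least two of the following sets: $\{v\}$ and the subtrees of the children of $v$. The *merge depth* of $U$ is the largest number of junctions on a path from a node of $U$ to the root, endpoints included. Define

$$
N(h)=\max\{|U|:\ U\text{ has merge depth at most }h\},\qquad D=\min\{h\in\mathbb Z_{\ge1}:N(h)\ge n/2\}.
$$

Always $N(h)\ge\min\{n,h+1\}$ for integer $h$, with equality on a ring. On a complete $k$-ary tree of height $H\ge1$, with $k\geq2$, induction gives $N(h)=1+k+\dots+k^h$ for $h\le H$. Hence $D=H$.

### 3.2 Compression operator

Fix $\tau>0$ and an integer $\beta\ge0$. For $y\in\mathbb R^p$, let $e\ge0$ be the least integer with $\tau2^e\ge\|y\|$. The operator $Q_\beta$ rounds each coordinate independently and without bias to a neighboring multiple of $\tau2^{e-\beta}/\sqrt p$. Since $\tau2^e\le\max\{2\|y\|,\tau\}$,

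$$
\mathbb E\,Q_\beta[y]=y,\qquad \mathbb E\|Q_\beta[y]-y\|^2\le4^{-\beta}(\|y\|^2+\tau^2). \tag{2}
$$

The resulting integer vector has norm at most $(2^\beta+1)\sqrt p$. Comparing volumes, there are at most $(\sqrt{2\pi\mathrm e}\,(2^\beta+\frac32))^p\le2^{(\beta+4)p}$ such vectors. With $p$ more bits for $e$, the output takes $(\beta+5)p$ bits.

This encoding fails only if $e\ge2^p$, which we call *overflow*. We analyze the operator with unbounded $e$ and bound the probability of overflow separately.

### 3.3 Algorithm Description

Like DoubleSqueeze, MultiSqueeze stores untransmitted gradient mass where sums are formed and sends it later. Its buffers work like carries in a binary counter. A packet of level $j$ travels once every $2^j$ rounds, so it can afford higher precision. The rounding errors are unbiased and are not fed back.

The parameters are an integer $1\le h\le n$, integers $G,r\ge1$, a power of two $K=2^\ell$, and $d'\le d$.

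- **(Groups)** Take $U$ of size $N(h)$ and merge depth at most $h$. Split it into $G$ nearly equal groups $U_g$, consecutive in a preorder of the tree. Let $a_g$ be the lowest common ancestor of $U_g$.
- **(Blocks)** An *epoch* lasts $2K-1$ rounds, during which the model $x$ is fixed. Draw a shared uniformly random set of $d'$ coordinates. Split it into $GK$ nearly equal blocks $(g,q)$, with $0\le q<K$. Block $(g,q)$ is active in rounds $q+s$, for $s=1,\dots,K$.
- **(Precisions)** Put $\beta_j=j+r$ for $j<\ell$, and $\beta_\ell=\lceil\frac12\log_2h\rceil+r$.

> **Algorithm 1: MultiSqueeze** (node $i$, block $(g,q)$, round $q+s$)
>
> 1. If $i\in U_g$, let *carry* be this block of the round's stochastic gradient at $x$. Otherwise let it be empty.
> 2. If $i$ is a proper descendant of $a_g$, then for each $j=0,\dots,\ell$ with $2^j\mid s$:
>    - Let $P$ be the sum of *carry* and the children's level-$j$ packets. Empty *carry*.
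>    - If $j<\ell$ and $\operatorname{depth}(i)\equiv q\pmod{2^j}$, use the block's buffer $\delta_j$. When $2^{j+1}\nmid s$, store $\delta_j\leftarrow Q_{\beta_j}[P]$. When $2^{j+1}\mid s$, set *carry* $\leftarrow P+\delta_j$ and empty $\delta_j$.
>    - Otherwise send $Q_{\beta_j}[P]$ to the parent as a level-$j$ packet. If $P$ is a single received packet, forward it without rounding.
> 3. If $i=a_g$, add *carry* and all received packets, and apply $Q_r$. This *finished* packet is relayed unchanged to the root, which broadcasts it.
>
> Empty sums are not rounded, stored or sent.

The schedule does not depend on the data, so packets need no headers. For $K=1$ no buffer is used and the algorithm is uncompensated.

### 3.4 Mathematical form of the updating rule

Let $\bar v_{g,q}$ be the sum of the finished packets of block $(g,q)$, divided by $m=K|U_g|$. At the end of the epoch all nodes update

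$$
x\leftarrow x-\gamma v,
$$

where $v=(d/d')\bar v_{g,q}$ on block $(g,q)$ and $v=0$ elsewhere.

Fix $x$ and the blocks. Let $\mu$ and $\varsigma^2$ be the mean and variance of this block of one stochastic gradient. We claim that

$$
\mathbb E\,\bar v_{g,q}=\mu,\qquad
\mathbb E\|\bar v_{g,q}\|^2\le \exp(7\cdot4^{-r})\Big(\|\mu\|^2+\frac{\varsigma^2+\tau^2}{m}\Big). \tag{3}
$$

All buffers are emptied at $s=K$, so each of the $m$ samples ends in exactly one finished packet. This gives the mean.

Next count the roundings applied to one sample. At level $j<\ell$ there are at most $2^j$, because one of any $2^j$ consecutive nodes buffers that level.

For level $\ell$, cut the sample's path into at most $h+1$ segments, each starting at its origin or at a junction. Nothing enters a segment after its first node. If $\ell\ge1$, only nodes of depth $q$ modulo $2^{\ell-1}$ create a carry into level $\ell$, and they send no packets of lower level. So a segment has level-$\ell$ roundings only at its first node and at the first such node. There are thus at most $2(h+1)\le4h$ of them.

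Including the final $Q_r$, the sum of $4^{-\beta}$ over the sample's roundings is at most $(2+4+1)4^{-r}$.

Give a packet containing $k$ samples the weight $\operatorname{Var}+k(m\|\mu\|^2+\tau^2)$, where $\operatorname{Var}$ is its total variance. Packets built from disjoint samples are independent, so weights add. By (2) and $k\le m$, rounding multiplies a weight by at most $1+4^{-\beta}$. The total final weight is therefore at most $\exp(7\cdot4^{-r})\,m(\varsigma^2+m\|\mu\|^2+\tau^2)$. It is also at least $m^2\,\mathbb E\|\bar v_{g,q}\|^2$. This proves (3).

## 4 Convergence Analysis

**Assumption 1.**

1. **Lipschitzian gradient:** $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
2. **Bounded variance:** all nodes use the same oracle. A query at $x$ returns, with fresh randomness, a vector with mean $\nabla f(x)$ and variance at most $\sigma^2$.
3. **Parameter range:** $b\ge1$, and the target accuracy satisfies $0<\varepsilon\le\sigma$ and $L\Delta\ge C\varepsilon^2$.

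An algorithm *succeeds* if $\Pr(\|\nabla f(\hat x)\|\le\varepsilon)\ge2/3$ for every such function and oracle.

**Theorem 1.** *Under Assumption 1, take any tree and any integer $1\le h\le n$. Put $\Gamma_h=1+(\log_2h)/b$ and $\rho=\sigma^2/(N(h)\varepsilon^2)$. With suitable parameters, MultiSqueeze succeeds in*

$$
T\lesssim\frac{L\Delta}{\varepsilon^2}\,(1+\Gamma_h\rho)\quad\text{without buffers},\qquad
T\lesssim\frac{L\Delta}{\varepsilon^2}\,\big(1+\sqrt{\Gamma_h\rho}+\rho\big)\quad\text{with buffers},
$$

*provided $d\ge C\Gamma_h\log_2\log_2(4ndT)$. The root broadcasts at most $d$ bits per round. Each node keeps at most $d$ bits of private data between rounds.*

The model and its pending update are functions of the broadcasts and are not counted as private data.

The lower bounds rest on a limit to the information that can reach the root. An *affine Gaussian oracle* answers a query $x$ with

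$$
a(x)+A(x)\theta+\nu\zeta,\qquad \zeta\sim\mathcal N(0,I_d),\quad\|A(x)\|_2\le1,
$$

where only $\theta$ is unknown. Define

$$
V(\beta)=\min\Big\{n,\ \inf_{h\ge2}\Big[N(h)+\frac{27\beta n}{\ln h}\Big]\Big\}.
$$

**Theorem 2.** *On any tree, run any algorithm for $K$ rounds with an affine Gaussian oracle. Suppose each link carries at most $\beta d$ bits in total, where $\beta\ge1$. Then everything the root sees has Fisher information*

$$
\operatorname{tr}\mathcal I(\theta)\le Kd\,V(\beta)/\nu^2\qquad\text{for every }\theta .
$$

*For an uncompensated algorithm with $b\geq1$ bits per coordinate per round, $V(\beta)$ can be replaced by $V(b)$.*

Thus $V$ bounds the effective number of workers.

**Theorem 3.** *Under Assumption 1, take any tree and suppose*

$$
d\ge C\,\frac{L\Delta}{\varepsilon^2}\,\ln\frac{nL\Delta\sigma^2}{\varepsilon^4}.
$$

*Every algorithm that succeeds has $T\gtrsim K^*L\Delta/\varepsilon^2$, where*

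$$
K^*=\begin{cases}\max\{1,\ \sigma^2/(\varepsilon^2V(b))\}&\text{for uncompensated algorithms},\\[2pt]
\min\{K\in\mathbb Z_{\ge1}:\ K\,V(Kb)\ge\sigma^2/\varepsilon^2\}&\text{for compensated algorithms}.\end{cases}
$$

**Corollary 4.** *Suppose Assumption 1 and the dimension conditions of Theorems 1 and 3 hold.*

*(a) Let the tree satisfy $N(\sqrt D)\le4n/\log_2(2D)$, as stars, rings and complete $k$-ary trees do. Put $\Gamma=1+(\log_2D)/b$. The least number of rounds needed to succeed is*

$$
T_{\rm uncomp}\asymp\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\Gamma\sigma^2}{n\varepsilon^2}\Big),\qquad
T_{\rm comp}\asymp\frac{L\Delta}{\varepsilon^2}\Big(1+\sqrt{\frac{\Gamma\sigma^2}{n\varepsilon^2}}+\frac{\sigma^2}{n\varepsilon^2}\Big).
$$

*(b) For any family of trees with $\sigma^2\ge n\varepsilon^2$, uncompensated algorithms can succeed in $O(L\Delta\sigma^2/(n\varepsilon^4))$ rounds if and only if $N(2^{O(b)})=\Omega(n)$.*

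If even a constant-factor loss is excluded, the leading constant in the bandwidth can be identified.

**Theorem 5.** *For each $\delta\in(0,\frac12)$ there are $h_\delta$ and $C_\delta$ such that the following holds for every tree, every $d$ and every integer $h_\delta\le h\le n$.*

*(a) Suppose $b\le(\frac12-\delta)\log_2h$ and $N(h)\le(1-\delta)n$. For $f(x)=\frac12\|x-\theta\|^2$ with noise $\mathcal N(0,\sigma^2I_d/d)$, every uncompensated algorithm satisfies, for every $T$,*

$$
\sup_\theta\mathbb E\|\hat x-\theta\|^2\ge\Big(1+\frac{\delta^3}{16}\Big)\frac{\sigma^2}{nT}.
$$

*(b) Suppose $b\ge\frac12\log_2h+C_\delta$. For any oracle as in Assumption 1, one uncompensated round computes, barring overflow, a vector $v$ with*

$$
\mathbb Ev=\nabla f(x),\qquad\mathbb E\|v\|^2\le(1+\delta)\big(\|\nabla f(x)\|^2+\sigma^2/N(h)\big).
$$

These results have the following consequences.

- **(Comparison to DoubleSqueeze)** Solving Corollary 4(a) for $\varepsilon^2$, with $L\Delta$ constant, gives the rates in the abstract. So (1) is the optimal form on these networks, with $\epsilon_{\rm c}^2=\sigma^2\Gamma/n$.
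- **(Linear speedup)** Theorem 1 with $h=D$ gives linear speedup on every tree at $b=1$. Depth enters only the middle term.
- **(Advantage over uncompensated SGD)** At constant $b$ and large noise, the best uncompensated speedup is $\Theta(n/\log n)$ on a ring and $\Theta(n/\log\log n)$ on a binary tree.
- **(Bits per hop)** Uncompressed averaging has risk $\sigma^2/(nT)$ in Theorem 5(a) and second moment at most $\|\nabla f(x)\|^2+\sigma^2/n$ in (b). The threshold for approaching it is $(\frac12+o(1))\log_2n$ bits on a ring, and $(\frac12+o(1))\log_2H$ on a complete $k$-ary tree of height $H$.

## 5 Conclusion

On rings and complete $k$-ary trees, in high dimension, repeated compression multiplies the effective variance of every uncompensated algorithm by order $1+(\log_2 D)/b$. Buffers move this factor into a $T^{-2/3}$ term, and no amount of memory removes it from there.

The lower bounds also apply to heterogeneous problem classes that contain the homogeneous one. The upper bounds use a common distribution, and their constants are not optimized. We do not settle $b<1$, private messages from parents to children, general graphs, or the exact rate on trees outside Corollary 4(a).

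# Supplementary

## A Proof to Theorem 1

Take $r=2$, $\tau^2=\sigma^2/d$, $d'=\lfloor d/73\rfloor$, a power of two $K\le\Gamma_h$, and $G=\lceil\Gamma_h/K\rceil$. Then $\Gamma_h\le GK\le2\Gamma_h$ and $G\le\lceil1+\log_2h\rceil\le h\le N(h)$. Each group has at least $N(h)/(2G)$ nodes. Each block has at most $2d'/(GK)$ coordinates.

**Bits.** For $j<\ell$, at most a fraction $2^{-j}$ of the blocks send level-$j$ packets in a given round. The same fraction is buffered at a given node. So the traffic of these levels on one link, and the contents of one node's buffers, each take at most

$$
\sum_{j\ge0}2d'\,2^{-j}(j+7)=32d'\ \text{ bits}.
$$

Level $\ell$ is used by at most one value of $q$ per round. Node $v$ sends it for group $g$ only if $\mathcal T_v$ meets $U_g$ without containing it. Since $\mathcal T_v$ is a preorder interval, this holds for at most two groups. The cost is at most

$$
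\frac{4d'}{GK}\Big(\tfrac12\log_2h+8\Big)\le(2b+32)d'.
$$

Finished packets, and hence broadcasts, take at most $7d'$ bits. Each link therefore carries at most $(71+2b)d'\le bd$ bits per round.

**Convergence.** Sum (3) over the blocks, using $d/d'\le146$ and $m\ge K^2N(h)/(4\Gamma_h)$. This gives

$$
\mathbb Ev=\nabla f(x),\qquad\mathbb E\|v\|^2\le C_1\big(\|\nabla f(x)\|^2+s^2\big),\qquad s^2=\frac{\sigma^2\Gamma_h}{K^2N(h)},
$$

with $C_1$ absolute. Put $\varepsilon_0^2=\varepsilon^2/12$ and $\gamma^{-1}=C_1L(1+s^2/\varepsilon_0^2)$. By smoothness,

$$
\mathbb Ef(x-\gamma v)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac\gamma2\varepsilon_0^2 .
$$

Run $\lceil2\Delta/(\gamma\varepsilon_0^2)\rceil$ epochs from $0$, and output the starting point of a uniformly random epoch. Then $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2/6$, so the output fails with probability at most $1/6$. The number of rounds is

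$$
T\lesssim\frac{L\Delta}{\varepsilon^2}\Big(K+\frac{\Gamma_h\rho}{K}\Big).
$$

The choice $K=1$ gives the first bound. For the second, take the largest power of two not exceeding $\max\{1,\min\{\Gamma_h,\sqrt{\Gamma_h\rho}\}\}$.

**Overflow.** Since $K,G\le n$, an epoch has at most $Cn^C$ roundings. By the weight argument of Section 3.4, each input has second moment at most $Cn^C(\mathbb E\|\nabla f(x)\|^2+\sigma^2)$. Over the whole run these second moments sum to at most $Cn^CT\sigma^2$. If $p$ is the smallest block size, Markov's inequality bounds the overflow probability by $Cn^CTd\,4^{-(2^p-1)}$. The dimension condition makes this at most $1/6$. Without overflow, the finite-bit run equals the analyzed run. ∎

## B Proof to Theorem 2

Fix $\theta$ and the shared randomness. Let $x^i_t$ and $\zeta^i_t$ be the query and noise of node $i$ in round $t$. For a set $S$ of nodes, write $\zeta^S$ for all its noise and $\zeta^{-S}$ for all other noise. Put

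$$
\xi_i=\sum_{t=1}^KA(x^i_t)^\top\zeta^i_t,\qquad \xi_S=\sum_{i\in S}\xi_i .
$$

Queries are chosen before the round's noise is drawn. Hence the $\xi_i$ are orthogonal in $L^2$, and $\mathbb E\|\xi_i\|^2\le Kd$.

The score of the full collection of gradients is $\nu^{-1}\sum_i\xi_i$. The score of a statistic is the conditional expectation of the full score. So $\nu^2\operatorname{tr}\mathcal I(\theta)$ equals

$$
J=\mathbb E\Big\|\mathbb E\Big[\sum_i\xi_i\ \Big|\ \text{root's view}\Big]\Big\|^2 .
$$

Let $M_v$ be the string of all bits sent by $v$. For a connected set $S$ of non-root nodes with top node $v$, define

$$
J(S)=\mathbb E\big\|\mathbb E[\xi_S\mid\zeta^{-S},M_v]\big\|^2\le Kd\,|S| .
$$

The only link leaving $S$ is that of $v$. Thus $(\zeta^{-S},M_v)$ determines everything that nodes outside $S$ see and do, including all broadcasts.

We show that $J$ is subadditive over connected parts, that every large subtree begins with a part carrying little information, and that most nodes left uncovered by such parts have small merge depth.

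**Lemma 6.** *If connected sets $S_1,\dots,S_k$ partition the non-root nodes, then $J\le Kd+\sum_lJ(S_l)$.*

*Proof.* Let $v_l$ be the top of $S_l$, and let $W=(\zeta^{\rm root},M_{v_1},\dots,M_{v_k})$. Then $W$ determines the root's view and every input to every part.

Fix $\zeta^{\rm root}$ and strings $w_1,\dots,w_k$. By induction over the transmissions, $M_{v_l}=w_l$ holds for all $l$ exactly when each part, fed the inputs these strings prescribe, emits its own string. This is a product event in $\zeta^{S_1},\dots,\zeta^{S_k}$. These variables are therefore independent given $W$.

Moreover, $\xi_{S_l}$ is a function of $(W,\zeta^{S_l})$. So

$$
Y_l:=\mathbb E[\xi_{S_l}\mid W]=\mathbb E[\xi_{S_l}\mid W,\zeta^{-S_l}]=\mathbb E[\xi_{S_l}\mid\zeta^{-S_l},M_{v_l}] .
$$

Conditional independence also gives $\mathbb E\langle Y_l,Y_{l'}\rangle=\mathbb E\langle\xi_{S_l},\xi_{S_{l'}}\rangle=0$ for $l\ne l'$. The vector $\xi_{\rm root}$ is $W$-measurable, so it too is orthogonal to each $Y_l$. By Jensen's inequality, $J\le\mathbb E\|\xi_{\rm root}+\sum_lY_l\|^2$, and the claim follows. ∎

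Order the children of each node by **increasing subtree size**, and number the nodes $1,\dots,n$ in preorder. Then $\mathcal T_v=[v,v+n_v)$, and $[v,v+m)$ is connected for every $m\le n_v$.

**Lemma 7.** *For every non-root node $v$,*

$$
\sum_{m=1}^{n_v}\frac{J([v,v+m))}{m^2}\le6K\beta d .
$$

*Proof.* Write $S_m=[v,v+m)$, let $i_m=v+m-1$ be its last node, and let $\mathcal G_m=\sigma(\zeta^{-S_m},M_v)$. Define

$$
Z_m=\mathbb E[\xi_{S_m}\mid\mathcal G_m],\qquad J_m=\mathbb E\|Z_m\|^2,\qquad e_m=\mathbb E\big\|\mathbb E[\xi_{i_m}\mid\mathcal G_m]\big\|^2,
$$

with $Z_0=0$. Since $\mathcal G_m\subseteq\mathcal G_{m-1}$,

$$
Z_m=\mathbb E[\xi_{i_m}+Z_{m-1}\mid\mathcal G_m]. \tag{4}
$$

Hence $\sqrt{J_m}\le\sum_{l\le m}\sqrt{e_l}$.

The node $i=i_m$ has no child in $S_m$, so all bits and broadcasts that it receives are $\mathcal G_m$-measurable. Thus $A(x^i_t)$ is determined by $\mathcal G_m$ and $\zeta^i_{<t}$. A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from the standard Gaussian. Together with Cauchy–Schwarz and Jensen, this gives

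$$
\begin{aligned}
e_m&\le K\sum_t\mathbb E\big\|\mathbb E[\zeta^i_t\mid\mathcal G_m,\zeta^i_{<t}]\big\|^2\\
&\le2K\sum_tI(\zeta^i_t;M_v\mid\zeta^{-S_m},\zeta^i_{<t})=2K\,I(\zeta^i;M_v\mid\zeta^{-S_m}).
\end{aligned}
$$

The chain rule, applied from $m=n_v$ down to $m=1$, yields

$$
\sum_me_m\le2K\,I(\zeta^{\mathcal T_v};M_v\mid\zeta^{-\mathcal T_v})\le(2\ln2)K\beta d . \tag{5}
$$

Hardy's inequality states that $\sum_m(m^{-1}\sum_{l\le m}a_l)^2\le4\sum_ma_m^2$. Apply it with $a_l=\sqrt{e_l}$, and note that $8\ln2<6$. ∎

Fix $\kappa\ge4$. Call a non-root node $v$ *large* if $n_v\ge\kappa$. For such a node,

$$
\mathcal H_v:=\sum_{n_v/\kappa<m\le n_v}\frac1m\ \ge\ \ln\frac{n_v+1}{\lfloor n_v/\kappa\rfloor+1}\ \ge\ \ln\frac\kappa2 . \tag{6}
$$

**Lemma 8.** *Assign to each large $v$ any integer $m(v)\in(n_v/\kappa,n_v]$. The nodes can be partitioned into intervals $[v,v+m(v))$ with $v$ large, and a remainder $U$ containing the root, such that*

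$$
|U|\le N(h)+3\kappa n/h\qquad\text{for every }h\geq1.
$$

*Proof.* Scan the nodes in order. If the current node $v$ is large, take its interval and jump to $v+m(v)$. Otherwise put $v$ in $U$ and move to $v+1$.

We bound $\sum n_w$ over the junctions $w$ of $U$. The root contributes at most $n$. Every other junction in $U$ contributes less than $\kappa$.

Now let $w$ be a junction inside a chosen interval $[v,v+m)$. Since $w\notin U$, two of its child subtrees meet $U$. So $\mathcal T_w$ extends past the interval and contains the node $v+m$. Consider the child subtree containing $v+m$. All earlier child subtrees lie inside the interval and miss $U$. There must therefore be a later one, and it is at least as large. Hence the child subtree containing $v+m$ has size at most $n_w/2$.

It follows that the junctions in this interval lie on one path, along which their subtree sizes at least halve. They contribute at most $2n_v<2\kappa m$.

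Altogether $\sum_wn_w\le n+2\kappa n\le3\kappa n$. So at most $3\kappa n/h$ nodes of $U$ have more than $h$ junctions on their path to the root. Deleting them creates no junctions and leaves a set of merge depth at most $h$. ∎

We now prove the theorem. By Lemma 7 and (6), each large $v$ has some $m(v)\in(n_v/\kappa,n_v]$ with

$$
J([v,v+m(v)))\le \frac{6K\beta d}{\ln(\kappa/2)}\,m(v).
$$

Apply Lemma 6 to the partition of Lemma 8, taking the non-root nodes of $U$ as singletons. Then

$$
\frac J{Kd}\le N(h)+\frac{3\kappa n}h+\frac{6\beta n}{\ln(\kappa/2)} .
$$

For $h\ge16$, take $\kappa=\sqrt h$. Since $\ln(\kappa/2)\ge\frac14\ln h$ and $\sqrt h\ge\ln h$, the right side is at most $N(h)+27\beta n/\ln h$. For $h<16$, the same bound follows from $J\le Kdn$. This proves the first claim.

For an uncompensated algorithm, condition on the root's view of the earlier rounds. The next round is then a one-round algorithm with $\beta=b$. The chain rule for Fisher information gives the second claim. ∎

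## C Proof to Theorem 3

We build a function on which an algorithm must solve $R\asymp L\Delta/\varepsilon^2$ Gaussian estimation problems in sequence, each of dimension at least $d/2$.

### C.1 The hard function

Let $p=\lfloor d/(2R)\rfloor$ and $m=d-Rp\ge d/2$. Write $x=(x^1,\dots,x^R,z)$ with $x^j\in\mathbb R^p$ and $z\in\mathbb R^m$. Fix three auxiliary maps.

- $\pi(x)=\varrho(\|x\|)x$, where $\varrho$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Thus $\|\pi\|\le4$, and its first two derivatives are bounded independently of the dimension.
- $\psi(s)=(4s-1)_+^3$.
- $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$.

For unit vectors $u_j\in\mathbb R^p$ and *keys* $\theta_j\in\mathbb R^m$, put

$$
y_j=\langle u_j,\pi(x^j)\rangle,\qquad w_j=\langle\theta_j,\pi(z)\rangle,\qquad\omega_j=(1-\chi(y_j))\prod_{i<j}\chi(y_i).
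$$

With the convex barrier $B(x)=C_0\big[(\|z\|-2)_+^2+\sum_j(\|x^j\|-2)_+^2\big]$, define

$$
F(x)=B(x)-\sum_{j=1}^R\psi(y_j)-\alpha\sum_{j=1}^R\omega_j\big[w_j+\psi(w_j)(y_j+4)\big].
$$

**Lemma 9.** *There are absolute constants $C_0,\alpha,L_0,c_0>0$ such that, if all $\|\theta_j\|\in[0.9,1.1]$, then:*

1. *$\nabla F$ is $L_0$-Lipschitz, and $F(0)-\inf F\le CR$;*
2. *$\|\nabla F(x)\|\ge c_0$ whenever $y_R\le\frac34$.*

*Proof.* (1) Fix numbers $|c_j|\le1$, and let $\Omega(y)=\sum_jc_j\omega_j$ and $\chi_i=\chi(y_i)$. In independent trials with success probabilities $\chi_i$, the first failure occurs at $j$ with probability $\omega_j$. So $\Omega$ is multilinear in the $\chi_i$, and for $i<k$,

$$
\Big|\frac{\partial\Omega}{\partial\chi_i}\Big|\le2\prod_{l<i}\chi_l,\qquad
\Big|\frac{\partial^2\Omega}{\partial\chi_i\partial\chi_k}\Big|\le4\prod_{l<k,\,l\ne i}\chi_l .
$$

Since $1-\chi$ is nonnegative with bounded second derivative, $(\chi')^2\le C(1-\chi)$. Therefore

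$$
(\partial_{y_i}\Omega)^2\le C\Pr(\text{first failure at }i),\qquad
(\partial_{y_i}\partial_{y_k}\Omega)^2\le C\Pr(\text{first two failures at }i,k).
$$

Each family of probabilities sums to at most one, and the diagonal Hessian entries are bounded. Hence

$$
\|\nabla\Omega\|\le C,\qquad\|\nabla^2\Omega\|_2\le C. \tag{7}
$$

Each bracket $\phi_j=w_j+\psi(w_j)(y_j+4)$ is bounded, with bounded first and second derivatives in $(y_j,z)$. Along a unit direction in $(y,z)$, the second derivative of $\sum_j\omega_j\phi_j$ is $\sum_j(\omega_j''\phi_j+2\omega_j'\phi_j'+\omega_j\phi_j'')$. This is bounded by (7) and $\sum_j\omega_j\le1$. The gradient is bounded in the same way.

The sum $\sum_j\psi(y_j)$ has bounded partial derivatives and a bounded diagonal Hessian. Each $y_j$ depends only on its own block $x^j$. So $F-B$ has bounded Hessian in $x$, and its gradient in each block is bounded. These bounds do not depend on $C_0$ or on $\alpha\le1$. Finally, $\nabla B$ is $2C_0$-Lipschitz, $F(0)=0$ and $F\ge-CR$.

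(2) If some block has norm at least $3$, the barrier gives $\|\nabla F\|\ge1$ once $C_0$ is large. Otherwise $\pi$ is the identity near every block. Moving a block toward a point of norm at most $2$ does not increase $B$, by convexity. All directions used below have norm at most $4.1$.

Suppose some $y_i\in[\frac12,\frac34]$. Move $x^i$ along $u_i-x^i$. Then $y_i$ grows at rate at least $\frac14$, and $\psi'(y_i)\ge12$. The derivative of $F$ is at most $-(12-C\alpha)/4\le-1$ for small $\alpha$.

Otherwise, let $j$ be the first index with $y_j<\frac12$. Near $x$ we have $\omega_j=1$, and all other weights vanish.

- If $w_j\le\frac12$, the derivative along $\theta_j-z$ is at most $-\alpha(\|\theta_j\|^2-w_j)\le-0.31\alpha$.
- If $w_j>\frac12$, the derivative along $u_j-x^j$ is at most $-\alpha\psi(w_j)(1-y_j)\le-\alpha/2$.

So $c_0=\alpha/14$ works. ∎

Define the truncated functions

$$
F_j=B-\sum_{i<j}\psi(y_i)-\alpha\sum_{i<j}\omega_i\phi_i-\alpha\,w_j\prod_{i<j}\chi(y_i).
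$$

They have three properties.

- **(P1)** $F_j$ depends only on $\theta_1,\dots,\theta_j$ and $u_1,\dots,u_{j-1}$.
- **(P2)** $\nabla F_j(x)=a(x)+A(x)\theta_j$, with $\|A(x)\|_2\le C\alpha\le1$ for small $\alpha$. This follows from (7) and $\prod_{i<j}\chi(y_i)=1-\sum_{i<j}\omega_i$.
- **(P3)** $\nabla F(x)=\nabla F_j(x)$ if $w_j\le\frac14$ and $y_i\le\frac14$ for all $i\ge j$. Indeed, $\chi(y_j)$ vanishes nearby, and $\psi=\psi'=0$ on $(-\infty,\frac14]$.

Take $f(x)=(L\lambda^2/L_0)F(x/\lambda)$, with $\lambda=2L_0\varepsilon/(c_0L)$ and $R=\lfloor cL\Delta/\varepsilon^2\rfloor$. Add gradient noise $\mathcal N(0,\sigma^2I_d/d)$. When the key norms are as in Lemma 9, this instance satisfies Assumption 1, and $\|\nabla f\|\ge2\varepsilon$ wherever $\|\nabla F\|\ge c_0$.

We may therefore work with $F$ and noise $\nu\zeta$, where $\nu^2=\sigma_0^2/d$ and $\sigma_0=c_0\sigma/(2\varepsilon)$. Draw the $u_j$ uniformly from the sphere and $\theta_j\sim\mathcal N(0,I_m/m)$, all independently.

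### C.2 The cost of one key

Let $T_0=\max\{1,\lfloor c_1K^*\rfloor\}$, with $c_1$ a small absolute constant. Since $V\ge1$, we have $T_0\le2\sigma^2/\varepsilon^2$. The dimension condition then gives $p,m\ge C\ln(2nRT_0)$.

**Lemma 10.** *Start the algorithm from any fixed state. For $T_0$ rounds, answer it with an affine Gaussian oracle with noise level $\nu$ and $\theta\sim\mathcal N(0,I_m/m)$. With probability at least $0.9$, every query has $\langle\theta,\pi(z)\rangle\le\frac14$.*

*Proof.* If $T_0=1$, the queries are independent of $\theta$, and a union bound suffices. So let $T_0=\lfloor c_1K^*\rfloor\geq2$.

A query correlated with $\theta$ might occur far from the root. We modify the algorithm so that the root hears of it. Let $\theta''$ be an independent copy of $\theta$, and give $\theta'=\theta+\theta''$ to all nodes. The residual

$$
\eta=\theta-\theta'/2=\theta'/2-\theta''
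$$

is $\mathcal N(0,I_m/(2m))$ and independent of $\theta'$.

Fix a $\frac1{100}$-net of the ball of radius $4$ in $\mathbb R^m$, of size at most $2^{Cm}$. At the end of each round, any node whose query has $\langle\theta',\pi(z)\rangle>\frac15$ proposes the net point nearest to $\pi(z)$. Each node forwards one proposal, its own or a child's, if it has any. The root keeps the first proposal it obtains as $\hat q$, and sets $\hat q=0$ if there is none.

This costs $Cd$ more bits per link per round and needs no memory outside the root. The original computation ignores the extra bits, so its queries are independent of $\theta''$.

Except with probability $0.01$, we have $\|\eta\|\le1$ and $|\langle\theta'',\pi(z)\rangle|\le\frac1{20}$ for all queries. On this event, a query with $\langle\theta,\pi(z)\rangle>\frac14$ triggers a proposal. The proposal kept by the root then satisfies

$$
\langle\eta,\hat q\rangle\ge\tfrac1{10}-\tfrac1{20}-\tfrac1{100}=\tfrac1{25}.
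$$

It remains to show that this inequality is unlikely.

Given $\theta'$, the oracle is affine in $\eta$. Theorem 2 gives $\operatorname{tr}\mathcal I(\eta)\le d^2T_0V'/\sigma_0^2$. Here $V'=V(Cb)$ in the uncompensated case and $V'=V(CT_0b)$ in the compensated case.

The function $V$ is nondecreasing and satisfies $V(C\beta)\le CV(\beta)$. In both cases, then, $T_0V'\le Cc_1\sigma_0^2$. For the compensated case this uses $(K^*-1)V((K^*-1)b)<\sigma^2/\varepsilon^2$.

The Gaussian logarithmic Sobolev inequality states that $\mathrm{KL}(P\|P_0)\le\frac{s^2}2\mathbb E_P\|\nabla\ln(dP/dP_0)\|^2$ for $P_0=\mathcal N(0,s^2I)$. Apply it to the posterior of $\eta$ and average. Since $d\le2m$,

$$
I(\eta;\hat q)\le\frac{\mathbb E\operatorname{tr}\mathcal I(\eta)}{4m}\le Cc_1m .
$$

If $\eta$ and $\hat q$ were independent, the event $\langle\eta,\hat q\rangle\ge\frac1{25}$ would have probability at most $\exp(-m/10^4)$. Data processing for the indicator of this event gives

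$$
\Pr\big(\langle\eta,\hat q\rangle\ge\tfrac1{25}\big)\le\frac{10^4\,(I(\eta;\hat q)+\ln2)}m\le0.09
$$

when $c_1$ is small and $m$ is large. ∎

### C.3 Combining the stages

Suppose $T\le RT_0/2$. Extend the algorithm past round $T$ by querying $0$.

Define an auxiliary run with a stage counter $j$, initially $1$. Before answering a round, increase $j$ repeatedly as long as stage $j$ has already answered $T_0$ rounds or some pending query has $w_j>\frac14$. If $j$ exceeds $R$, stop. Otherwise answer the round with $\nabla F_j$ plus noise.

By (P1), the state on entering stage $j$ is independent of $\theta_j$. Condition on this state, the earlier keys and the $u_i$. By (P2) and Lemma 10, stage $j$ answers a full $T_0$ rounds with probability at least $0.9$. By Markov's inequality, at least $R/2$ stages are full with probability at least $0.8$. In that case all $T$ rounds are answered.

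Until a stage later than $i$ answers a round, the run does not depend on $u_i$. Any query or output chosen up to that time has $y_i>\frac14$ with probability at most $\exp(-p/512)$, by the spherical cap bound. A union bound over at most $(nT+1)R$ pairs makes the total probability at most $0.05$. Also, all key norms lie in $[0.9,1.1]$ except with probability $0.05$.

With probability at least $0.7$, none of these failures occurs. By (P3), the auxiliary run then equals the true run on $F$ through round $T$. Its output has $y_R\le\frac14$, so $\|\nabla f(\hat x)\|\ge2\varepsilon$ by Lemma 9. Averaging over the hidden vectors, some valid instance makes the algorithm fail with probability at least $0.7$.

Success therefore requires $T>RT_0/2\gtrsim K^*L\Delta/\varepsilon^2$. ∎

## D Proof to Corollary 4

(a) The upper bounds follow from Theorem 1 with $h=D$. For the lower bounds, we claim that

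$$
V(\beta)\lesssim n\min\{1,\ \beta/\log_2(2D)\}\qquad(\beta\ge1).
$$

For $D<4$ this follows from $V\le n$. Otherwise take $h=\sqrt D$ in the definition of $V$.

Put $\rho=\sigma^2/(n\varepsilon^2)$. In the uncompensated case the claim gives $K^*\gtrsim1+\Gamma\rho$. In the compensated case it gives $K^*\ge\max\{1,\rho\}$ and $(K^*)^2\gtrsim\rho\log_2(2D)/b$. Hence $K^*\gtrsim1+\sqrt{\Gamma\rho}+\rho$. Apply Theorem 3.

The condition on the tree is trivial if $D\le8$, which covers stars. For a ring with $D>8$, we have $n\ge2D$ and $N(\sqrt D)\le2\sqrt D$. For a complete $k$-ary tree with $D>8$, we have $N(\sqrt D)\le2^{-D/2}n$. Both bounds imply the condition.

(b) Suppose $N(2^{Ab})\ge n/A$ for some $A\ge1$. Theorem 1 with $h=\min\{n,\lfloor2^{Ab}\rfloor\}$ gives $T\lesssim A^2L\Delta\sigma^2/(n\varepsilon^4)$.

Conversely, suppose $AL\Delta\sigma^2/(n\varepsilon^4)$ rounds suffice. Theorem 3 gives $V(b)\ge cn/A$. Taking $\ln h=54Ab/c$ in the definition of $V$ yields $N(h)\ge cn/(2A)$. ∎

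## E Proof to Theorem 5

(a) We sharpen Lemma 7 for one round, so $K=1$ and $\beta=b$. Keep the notation of its proof, and put $\alpha_m=\mathbb E\langle Z_m,\xi_{i_m}\rangle/d$.

The vector $\xi_{i_m}$ is $\mathcal G_{m-1}$-measurable and orthogonal to $\xi_{S_{m-1}}$. It is therefore orthogonal to $Z_{m-1}$. By (4), $J_m=d\alpha_m+\mathbb E\langle Z_m,Z_{m-1}\rangle$. Cauchy–Schwarz now gives

$$
d\alpha_m^2\le\mathbb E\|Z_m-Z_{m-1}\|^2=2d\alpha_m-(J_m-J_{m-1}).
$$

Also $d\alpha_m\le\sqrt{e_mJ_m}$ and $J_m\le md$, so $2\alpha_m\le1+me_m/d$. For any $s\in(0,1)$ it follows that

$$
\frac{J_m-J_{m-1}}d\le2\alpha_m-\alpha_m^2\le2s\alpha_m+(1-s)^2\le1-s(1-s)+\frac{sme_m}d .
$$

The deficit $r_m=m-J_m/d\ge0$ thus satisfies

$$
\frac{r_m-r_{m-1}}m\ge\frac{s(1-s)}m-\frac{se_m}d. \tag{8}
$$

Take $s=\delta/2$ and $\kappa=\delta h/6$, and let $v$ be large. If $h_\delta$ is large enough, then $\kappa\ge4$ and $\mathcal H_v\ge1$, and (5) and (6) give

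$$
\sum_m\frac{e_m}d\le(1-2\delta)\ln h\le(1-2s)\mathcal H_v .
$$

Sum (8) over $n_v/\kappa<m\le n_v$. The right side is at least $s^2\mathcal H_v$. By summation by parts, the left side is at most $(1+\mathcal H_v)\max_m r_m/m$, with the maximum over the same range. Hence some $m(v)$ in this range has

$$
J_{m(v)}\le(1-\delta^2/8)\,m(v)\,d .
$$

Lemma 8 gives $|U|\le(1-\delta)n+\delta n/2$, so the chosen intervals cover at least $\delta n/2$ nodes. By Lemma 6, $J\le(1-\delta^3/16)nd$.

The oracle is affine with $A=-I$ and $\nu^2=\sigma^2/d$. The chain rule over rounds gives

$$
\operatorname{tr}\mathcal I(\theta)\le(1-\delta^3/16)\,nTd^2/\sigma^2 .
$$

For the prior $\mathcal N(0,\lambda I_d)$, the van Trees inequality states that $\mathbb E\|\hat x-\theta\|^2\ge d^2/(\mathbb E\operatorname{tr}\mathcal I(\theta)+d/\lambda)$. Letting $\lambda\to\infty$ proves (a).

(b) Run Algorithm 1 with $G=K=1$, $d'=d$ and $\tau^2=\delta\sigma^2/3$. Choose $r$ so that $\exp(7\cdot4^{-r})\le1+\delta/3$. Each link carries at most one packet, of at most $(\lceil\frac12\log_2h\rceil+r+5)d$ bits. The moment bounds follow from (3), since $(1+\delta/3)^2\le1+\delta$. ∎
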